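\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Optimal trading without round trips:\\ how good is model predictive control?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the execution of a single-asset order when round trips are forbidden and completion is mandatory. We compare the Linear Quadratic Regulator (LQR) with a hard floor, the certainty equivalent Model Predictive Control (MPC) of Clinet, Perreton and Reydellet, and the true optimum. Impact is linear with a completely monotone decay kernel, urgency is constant, and temporary impact exceeds an explicit threshold. For every integrable price process, we prove that the floor runs ahead of MPC and MPC runs ahead of the optimum, path by path, and that MPC never costs more than the floor in expectation. We then turn to long orders in the Gaussian mean-reverting model with constant coefficients, no urgency and no trend. There, MPC and the floor share the same limiting inventory curve, which reaches zero at an explicit fraction $\theta<1$ of the horizon, and both lose an amount at least proportional to the number of buckets. In the same model we construct a strategy whose total excess cost over the optimum is bounded uniformly in the horizon.
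\end{abstract}

\section{Introduction}

The execution models that descend from \citet{BL} and \citet{AC} owe their tractability to their linear quadratic structure. This structure survives the addition of price signals and transient impact \citep{LN,AN}, but the resulting strategies may sell in the middle of a buy order. Without a signal, convexity of the impact kernel rules out such round trips \citep{ASS,SS}. With a signal they have to be forbidden, and the problem becomes nonlinear. \citet{ADP} describe its solution through Lagrange multipliers, which they compute by a stochastic iterative scheme. \citet{Dol} treats a particular case with an infinite horizon.

Two heuristics are available in practice. The \emph{hard floor} replaces negative LQR trades by zero \citep{BB}. \citet{CPR} object that the floor completes the order too early. They propose MPC instead: in each bucket, replace future prices by their forecasts, solve the constrained deterministic problem, and execute its first trade. They show that MPC is optimal when the constraint is removed, and suggest that ignoring the noise has little effect when it is present. This leaves three questions. Is MPC really better than the floor? How does it differ from the optimum? If the difference matters, what should replace it?

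Our first goal is to compare the three strategies without any model for the price. Theorem \ref{thm1} assumes a completely monotone impact kernel, constant urgency and enough temporary impact. It states that the outstanding quantities $q_t$ and the expected costs $J$ satisfy
\[
q_t^{\rm floor}\le q_t^{\rm MPC}\le q_t^{\rm opt}\quad\text{almost surely},\qquad
J^{\rm opt}\le J^{\rm MPC}\le J^{\rm floor}.
\]
The price need not be Gaussian or Markov, and the noise need not be small. Existing guarantees for certainty equivalence bound its cost by that of its own initial plan \citep{Ber,KPA}, or bound its loss in terms of the size of the noise \citep{YR}. We know of no earlier comparison of MPC with the floor that holds for all signals. The fact that MPC trades too fast is related to precautionary saving \citep{CHK}, where the controlled state is a single number. Here the whole trading history matters.

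Our second goal is to measure the gap and to close it. We do so for long orders in the mean-reverting model of \citet{CPR}, with constant coefficients, no urgency and no trend. Theorem \ref{thm2} shows that, to leading order, MPC exhausts the order exactly as early as the floor does. Its loss over $n$ buckets grows at least linearly in $n$ (Corollary \ref{cor1}). Theorem \ref{thm3} gives a strategy, built from a one-dimensional fixed point, whose loss stays bounded. The closest result is that of \citet{WW}. Improving on \citet{Jas}, they obtain bounded regret for re-solving in dynamic pricing with martingale difference demand noise. Re-solving the deterministic problem is enough in their setting, whereas here it is not. Prices here are also serially dependent and moved by past trades. Our proof compares with the optimum through a dual certificate.

Section 2 sets up the model and Section 3 states the comparison theorem. Sections 4 and 5 deal with long orders, and Section 6 concludes. All proofs, with the sources of the classical tools they use, are in the appendix.

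\section{Model}

\subsection*{Quadratic costs}

We buy $Q>0$ shares over the buckets $t=1,\dots,n$. The unaffected price slippage $P=(P_t)$, including any spread, is integrable and adapted to a filtration $(\F_t)$. We write $\E_t$ for the expectation given $\F_t$. A \emph{strategy} is an adapted process $u$ with $u_t\ge0$ and $\sum_tu_t=Q$. Its outstanding quantity is $q_t=Q-\sum_{s<t}u_s$, and its expected cost is
\begin{equation}\label{cost}
J(u)=\E\sum_{t=1}^n\Big\{u_t\Big(P_t+\sum_{s<t}G(t-s)u_s+\eta_tu_t\Big)+\beta q_t^2\Big\}.
\end{equation}
The impact kernel $G$, the temporary impact $\eta_t$ and the urgency $\beta$ are deterministic.

\medskip\noindent\textbf{Assumption (A).} There is a finite nonnegative measure $\gamma$ on $(0,1]$ such that $G(j)=\int a^j\gamma(da)$ for $j\ge0$. Moreover $\beta\ge0$, and $d_t:=2\eta_t-G(0)>0$ for all $t$.

\medskip
This covers permanent impact, exponential decay, the power laws $(c+j)^{-\alpha}$ with $c,\alpha>0$, and their sums. Under (A), $J$ is strictly convex on strategies and has a unique minimizer $u^*$.

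\subsection*{Price slippage dynamics}

In \citet{CPR}, the observed slippage follows
\begin{equation}\label{dyn}
p_{t+1}=ap_t+\mu u_t+\sigma z_{t+1},
\end{equation}
where the $z_t$ are independent standard normal variables and $a=1-\kappa\delta t\in(0,1]$. We have changed units so that $u_t$ is a quantity rather than a participation rate. This is (\ref{cost}) with $G(j)=\mu a^{j-1}$. In their notation, (A) holds when $\kappa$, $\mu$ and $\beta$ are constant and $2\eta_t(1-\kappa\delta t)>\mu v_t\delta t$. The inequality is satisfied once the buckets are short enough. Volume, spread, trend and volatility may vary with time.

\subsection*{The floor and MPC}

Fix the trades made before bucket $t$. A \emph{plan} is a vector $x\in\R^n$ that extends these trades and has sum $Q$. Its certainty equivalent cost is the sum in (\ref{cost}), with $x$ in place of $u$ and the forecast $f^t=\E_tP$ in place of $P$.
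\begin{itemize}
\item The LQR trade $\ell_t$ is the $t$-th coordinate of the cheapest plan. The \emph{floor} trades $u_t^F=\min(\ell_t^+,q_t)$. The cap at $q_t$ prevents it from buying more than $Q$.
\item \emph{MPC} trades $u_t^M=x^t_t$, where $x^t$ is the cheapest nonnegative plan.
\end{itemize}
Each rule is applied to its own trading history unless stated otherwise.

\section{MPC between the floor and the optimum}

\begin{theorem}[Comparison]\label{thm1}
Assume (A). For every adapted integrable price process, the following hold.
\begin{enumerate}
\item[(i)] If the three rules are applied after the same trades $u_1^*,\dots,u_{t-1}^*$, then the optimal trade is at most the MPC trade, which is at most the floor trade.
\item[(ii)] Almost surely, $q_t^F\le q_t^M\le q_t^*$ for all $t$.
\item[(iii)] $J(u^*)\le J(u^M)\le J(u^F)$. The last inequality is strict unless $u^M=u^F$ almost surely.
\end{enumerate}
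\end{theorem}

Some comments are in order.
\begin{itemize}
\item The three rules differ in how much of the future constraint they anticipate. The floor anticipates none of it. MPC anticipates the part visible in the forecast. The optimum also accounts for future revisions of the forecast. The key step of the proof is that the multipliers of the MPC program are submartingales as long as shares remain.
\item Part (i) bounds the unknown optimal trade by the output of one quadratic program. In particular, if MPC would wait, then waiting is optimal.
\item Part (iii) can fail without (A), even for a strictly convex cost with exponential decay. Take $n=3$, $Q=1$, $\beta=0$, $\eta_t=4$ and $G(j)=12\cdot2^{-j}$. The cost is $3+\ip Pu+|u|^2-3u_1u_3$. Let $P=(0,K\epsilon,10)$, where $\epsilon$ is a fair sign revealed at $t=2$ and $K\ge12$. The initial LQR plan is $(0,3,-2)$ and the initial MPC plan is $(\frac12,\frac12,0)$. Both rules buy the remainder at $t=2$ if $\epsilon=-1$, and at $t=3$ otherwise. Hence $J(u^M)-J(u^F)=K/4-27/8$, which can be arbitrarily large.
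\end{itemize}

\section{The limit of long orders}

From now on we work in the following special case of (A).

\medskip\noindent\textbf{Assumption (B).} The slippage follows (\ref{dyn}) with $p_1=0$, and $(\F_t)$ is generated by $z$. The cost is $\E\sum_t(p_tu_t+\eta u_t^2)$ and $Q=rn$. The constants $a\in(0,1)$, $\mu\ge0$ and $\sigma,r,\eta>0$ do not depend on $n$, and $d:=2\eta-\mu/a>0$.

\medskip
Let $m_t=n-t+1$ be the number of remaining buckets, and let $r_t=q_t/m_t$ be the average rate needed to complete the order. For $0\le b<1/(a\mu)$, with $1/0=\infty$, set
\[
k(b)=\frac{1-a\mu b}{2\eta-\mu^2b},\qquad \psi(b)=a^2b+(1-a\mu b)k(b).
\]
On this range $2\eta-\mu^2b\ge d$, and
\begin{equation}\label{slopes}
0<k(b)\le\frac1d,\qquad a-\mu k(b)=\frac{ad}{2\eta-\mu^2b}\in(0,a],\qquad \psi'(b)=(a-\mu k(b))^2 .
\end{equation}
We have $\psi(0)>0$, and if $\mu>0$ then $\psi$ tends to $a/\mu<1/(a\mu)$ at the right endpoint. So $\psi$ has a unique fixed point $B$. Put $k=k(B)$ and
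\[
W(p,\rho)=\Big(\rho-k\Big(p-\frac{\mu\rho}{1-a}\Big)\Big)^+ .
\]

Consider a feedback $u_t=V(p_t,\xi)$ with a fixed parameter $\xi$. If $p\mapsto ap+\mu V(p,\xi)$ is $a$-Lipschitz, then (\ref{dyn}) has a unique stationary solution. We denote the stationary mean of $u_t$ by $\overline V(\xi)$. This applies to $W$ by (\ref{slopes}), and we set $\Phi(\rho)=\overline W(\rho)-\rho$.

\begin{theorem}[Early completion]\label{thm2}
Assume (B). The function $\Phi$ is continuous and positive on $[0,\infty)$, so that
\[
\theta:=1-\exp\Big(-\int_0^r\frac{dx}{\Phi(x)}\Big)\in(0,1).
\]
Define $\rho(s)$ by $\int_{\rho(s)}^rdx/\Phi(x)=-\log(1-s)$ for $0\le s\le\theta$, and by $\rho(s)=0$ for $s>\theta$. For both MPC and the floor, as $n\to\infty$,
\[
\max_{t\le n}\Big|\frac{q_t}n-\Big(1-\frac tn\Big)\rho\Big(\frac tn\Big)\Big|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

\begin{itemize}
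\item Both rules buy all but $o(n)$ shares by bucket $\theta n$. In the limit, the forecast path of the LQR can be negative only on an initial segment, so MPC has nothing to anticipate. Regions where MPC agrees with a saturated linear rule are known in deterministic control \citep{DG}.
\item When $\mu=0$, we have $\Phi(\rho)=\E(vZ-\rho)^+$, where $Z$ is standard normal and $v=\sigma/(2\eta\sqrt{1-a^2})$ measures the aggressiveness of the LQR. For $v/r=1,2,4$ the formula gives $\theta\approx0.997,\ 0.83,\ 0.52$. Early completion is thus negligible for a mild signal and severe for a strong one.
\end{itemize}

\section{A strategy with bounded regret}

We keep the idea of re-solving in each bucket, but we re-solve a problem that retains the noise. Its only parameter is a shadow price $\lambda$ for the completion constraint.

Let $\mathcal C$ be the set of nonincreasing $B$-Lipschitz functions $\Pi$ on $\R$ such that $\Pi(x)-Bx^-$ is bounded, where $x^-=\max(-x,0)$. It is complete for the uniform distance. Given $\lambda\in\R$ and $\Pi\in\mathcal C$, define $U(p)$ and $\nu(p)$ by
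\begin{equation}\label{foc}
\nu=p+2\eta U+\mu\Pi(ap+\mu U)-\lambda,\qquad U\ge0,\quad\nu\ge0,\quad U\nu=0 .
\end{equation}
There is exactly one solution, since the right side increases in $U$ with slope at least $d$. Set
\[
H(p)=U(p)+a\Pi(ap+\mu U(p)),\qquad (T_\lambda\Pi)(x)=\E H(x+\sigma Z).
\]

\begin{proposition}\label{prop1}
Assume (B).
\begin{enumerate}
\item[(i)] $T_\lambda$ is a contraction of $\mathcal C$ with ratio $a$. Let $\Pi_\lambda$ be its fixed point and $U(p,\lambda),\nu(p,\lambda)$ the corresponding solution of (\ref{foc}). Then $U$ and $\pi(p,\lambda):=\Pi_\lambda(ap+\mu U(p,\lambda))$ are Lipschitz on $\R^2$, and $p\mapsto ap+\mu U(p,\lambda)$ is $a$-Lipschitz.
\item[(ii)] The mean rate $R(\lambda)=\overline U(\lambda)$ is a bijection from $\R$ onto $(0,\infty)$. Its derivative is positive and H\"older continuous, with some exponent $\alpha\in(0,\frac12]$.
\end{enumerate}
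\end{proposition}

\noindent\textbf{Algorithm 1} (the strategy $\hat u$).
\begin{enumerate}
\item Before the order starts, compute $U$ and $\Lambda=R^{-1}$.
\item In bucket $t<n$, observe $p_t$ and buy $\hat u_t=\min\{q_t,\,U(p_t,\Lambda(q_t/m_t))\}$, or nothing if $q_t=0$.
\item In bucket $n$, buy the remainder.
\end{enumerate}

\begin{theorem}[Bounded regret]\label{thm3}
Assume (B). There is a constant $C$, depending only on $a,\mu,\eta,\sigma,r$, such that for all $n$,
\[
J(\hat u)-J(u^*)\le C,\qquad \E\sum_{t=1}^n(\hat u_t-u_t^*)^2\le C .
\]
Moreover, $\max_t|q_t^*/n-r(1-t/n)|\to0$ in probability.
\end{theorem}

\begin{corollary}\label{cor1}
Under (B), for $u=u^M$ and for $u=u^F$,
\[
\liminf_{n\to\infty}\frac{J(u)-J(u^*)}n\ \ge\ \frac{d\,r^2(1-\theta)}{2\theta}>0 .
\]
\end{corollary}

\begin{itemize}
\item The functions $U$ and $\Lambda$ depend neither on the size of the order nor on its horizon. No quadratic program is solved online. Theorem \ref{thm3} treats these functions as exact, and we do not analyze tabulation error.
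\item When $\mu=0$, we have $U(p,\lambda)=(\lambda-p)^+/(2\eta)$, and the shadow price solves $\E(\lambda/(2\eta)+vZ)^+=r_t$. The limit $W$ of MPC is the same rule with $v$ replaced by $0$. The correction thus replaces the intrinsic value of an option by its Bachelier price.
\end{itemize}

\section{Conclusion}

Under (A), the preference of \citet{CPR} for MPC over the floor is justified for every signal, and the error of MPC always has the same direction: it trades too early. Under (B), this error is of leading order for long orders. Pricing the completion constraint in the stationary stochastic model reduces the loss to a constant.

Our results do not cover participation caps, soft completion, several assets, or time-varying decay and urgency. It also remains to extend Theorems \ref{thm2} and \ref{thm3} to the general signals and kernels of Theorem \ref{thm1}.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm1}}

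If $\sum_tu_t=Q$, then $\sum_tq_t^2=\sum_{s,t}\min(s,t)u_su_t=Q\sum_ttu_t-\frac12\sum_{s,t}|s-t|u_su_t$. After adding $\beta Qt$ to $P_t$, we may therefore write
\[
J(u)=\E\big[\ip Pu+\tfrac12\ip u{Au}\big],\qquad A_{st}=d_t\one_{s=t}+G(|s-t|)-\beta|s-t| .
\]
Let $D$ be a symmetric matrix that is positive definite on vectors of sum zero. Its \emph{response matrix} $L$ sends $b$ to the unique $y$ of sum zero for which $Dy-b$ is a constant vector. The matrix $L$ is symmetric and positive semidefinite, and its kernel consists of the constant vectors. Call $D$ \emph{good} if the off-diagonal entries of $L$ are nonpositive. This is the gross substitutes property of quadratic forms \citep{MS}. We write $\delta_j$ for the $j$-th basis vector.

\begin{lemma}\label{good}
Under (A), $\ip y{Ay}\ge\sum_td_ty_t^2$ whenever $y$ has sum zero, and every principal submatrix of $A$ is good.
\end{lemma}

\begin{proof}
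Adding $c\ge0$ to $D_{jj}$ turns $L$ into
\[
L-\frac{c\,L\delta_j\delta_j^TL}{1+cL_{jj}} .
\]
The off-diagonal entries in row and column $j$ are divided by $1+cL_{jj}$, and the others do not increase. So goodness is preserved. Letting $c\to\infty$ gives the response matrix after deletion of index $j$, so deletion also preserves goodness. Adding the same constant to all entries of $D$ leaves $L$ unchanged.

Let $\Delta$ be the Laplacian of the cycle of length $N$, and let $\varphi(x)=\sum_{i=1}^Kc_i/(x+b_i)$, with $c_i>0$ and distinct $b_i>0$. We use the rational case of the duality between Stieltjes and complete Bernstein functions \citep{SSV}. The function $\varphi$ has one zero $-b_i'$ between each pair of consecutive poles, and $\varphi'<0$ there. Partial fractions give
\[
\frac1{\varphi(x)}=\alpha_0+\alpha_1x-\sum_{i=1}^{K-1}\frac{c_i'}{x+b_i'},\qquad \alpha_1,b_i',c_i'>0 .
\]
The matrices $(\Delta+b_i')^{-1}$ have nonnegative entries. Hence $\varphi(\Delta)^{-1}$ has nonpositive off-diagonal entries. The response matrix of $\varphi(\Delta)$ is $\varphi(\Delta)^{-1}-\one\one^T/(N\varphi(0))$, so $\varphi(\Delta)$ is good.

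For $a\in(0,1)$ and $b=(1-a)^2/a$, the $(s,t)$ entry of $(\Delta+b)^{-1}$ tends to $a^{|s-t|+1}/(1-a^2)$ as $N\to\infty$. Restrict $\varphi(\Delta)$ to $\{1,\dots,n\}$, add $\operatorname{diag}(d_t)$ and let $N\to\infty$. This proves both claims for any matrix whose entries are $d_t\one_{s=t}$ plus a constant plus a finite positive combination of terms $a^{|s-t|}$. Since $-j=\lim_{a\uparrow1}(a^j-1)/(1-a)$, the matrix $A$ is a limit of such matrices. The lower bound passes to the limit and ensures that the response matrices converge.
\end{proof}

The strategies form a closed bounded convex subset of $L^2$, on which $J$ is continuous and, by Lemma \ref{good}, strictly convex. So $u^*$ exists and is unique. Let $L^S$ be the response matrix of $A$ restricted to a set $S$ of buckets. The next lemma is a form of the least element property of \citet{CV}.

\begin{lemma}\label{maxp}
Let $x,x'\in\R^n$ have the same sum and agree outside $S$. Suppose that on $S$,
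\[
f+Ax=\lambda\one+\nu,\qquad f+Ax'=\lambda'\one+\nu',\qquad x'\ge0,\quad\nu'\ge0,\quad \nu_sx_s=0,
\]
and that $x$ does not vanish identically on $S$. Then $\nu\le\nu'$ on $S$, and $x_s\ge x_s'$ whenever $\nu_s=\nu_s'$.
\end{lemma}

\begin{proof}
Let $b=\nu-\nu'$ and $L=L^S$, so that $x-x'=Lb$ on $S$. If $b_s>0$, then $x_s=0$ and $(Lb)_s\le0$. As $b^+$ and $b^-$ have disjoint supports,
\[
0\ge\ip{b^+}{Lb}=\ip{b^+}{Lb^+}-\ip{b^+}{Lb^-}\ge\ip{b^+}{Lb^+}.
\]
So $b^+$ is constant. It vanishes where $x_s\ne0$, hence $b\le0$. If $b_s=0$, then $(Lb)_s=\sum_{i\ne s}L_{si}b_i\ge0$.
\end{proof}

For $t<n$ and $S=\{t,\dots,n\}$, put $g_t=1/L^S_{tt}$ and $e^t=g_tL^S\delta_t$, extended by zero. By Lemma \ref{good},
\[
e^t=\delta_t-\sum_{s>t}h_{ts}\delta_s,\qquad h_{ts}\ge0,\qquad\sum_{s>t}h_{ts}=1,\qquad g_t=\ip{e^t}{Ae^t}\ge d_t,
\]
and $Ae^t$ is constant on $\{t+1,\dots,n\}$. If $x$ is any plan at time $t$, the cheapest plan is $x-L^S(f^t+Ax)$. Thus
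\begin{equation}\label{lqr}
\ell_t=x_t-\ip{f^t+Ax}{e^t}/g_t .
\end{equation}
The MPC plan satisfies, on $\{t,\dots,n\}$,
\begin{equation}\label{kkt}
f^t+Ax^t=\lambda^t\one+\nu^t,\qquad\nu^t\ge0,\qquad\nu_s^tx_s^t=0 .
\end{equation}
We take $\lambda^t=\min_{s\ge t}(f^t+Ax^t)_s$, so that the multipliers are $\F_t$-measurable and integrable.

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Step 1: part (i).} The three trades agree at $t=n$, so let $t<n$. If $x_t^t>0$, then $\nu_t^t=0$, and (\ref{lqr}) gives $\ell_t=x_t^t+\sum_sh_{ts}\nu_s^t/g_t\ge x_t^t$. After any history, therefore,
\begin{equation}\label{onestep}
x_t^t\le\min(\ell_t^+,q_t).
\end{equation}

We next construct a martingale multiplier for $u^*$, as in \citet{DK}. Let $c_t=\E_t(P+Au^*)_t$. By first order optimality, $u^*$ minimizes $\E\sum_tc_tu_t$ over strategies. Set $Y_n=c_n$ and $Y_t=\min(c_t,\E_tY_{t+1})$. Let $M$ be the martingale part of the submartingale $Y$, with $M_1=Y_1$. Then $\nu^*:=c-M\ge0$, and every strategy satisfies
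\[
\E\sum_tc_tu_t=Q\,\E M_n+\E\sum_t\nu_t^*u_t .
\]
The last term is zero for the strategy that buys everything at the first time when $c_t=Y_t$. Hence $\nu_t^*u_t^*=0$ for all $t$.

Conditioning gives $f^t+A\E_tu^*=M_t\one+\E_t\nu^*$ on $S=\{t,\dots,n\}$. On the event $u_t^*>0$, apply Lemma \ref{maxp} with $x'=\E_tu^*$ and with $x$ the MPC plan that follows the optimal history. We get $0\le\nu_t\le\nu_t^*=0$, and so $x_t\ge u_t^*$. This inequality is trivial when $u_t^*=0$, and (i) follows.

\emph{Step 2: $q^M\le q^*$.} We use the lattice argument of \citet{Top}. View the certainty equivalent cost as a function of the path $(q_2,\dots,q_n)$. Its mixed derivative in $q_i$ and $q_j$, $i\ne j$, is
\[
\ip{\delta_i-\delta_{i-1}}{A(\delta_j-\delta_{j-1})}\le2G(|i-j|)-G(|i-j|+1)-G(|i-j|-1)\le0 .
\]
So the cost is submodular. Let $\mathbf q,\mathbf q'$ be the paths of the MPC plans at time $t$ for the same forecast and two histories with $q_s\le q_s'$ for all $s\le t$. Then $\mathbf q\wedge\mathbf q'$ is feasible for the first history and $\mathbf q\vee\mathbf q'$ for the second. By submodularity both are optimal, and uniqueness gives $\mathbf q\le\mathbf q'$. If $q_s^M\le q_s^*$ for all $s\le t$, we apply this to these two histories. With (i), it yields $q_{t+1}^M\le\mathbf q_{t+1}'\le q_{t+1}^*$. The claim follows by induction.

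\emph{Step 3: $q^F\le q^M$.} The difference of two strategies has a unique expansion $\sum_{t<n}w_te^t$. The system is triangular, so $w$ is adapted and bounded. Take this expansion for $u^F-u^M$, and let $\ell_t^F,\ell_t^M$ be the LQR trades after the two histories. The vector $\sum_{i<t}w_ie^i$ has sum zero and equals $u^F-u^M$ before $t$. Its image under $A$ is constant from $t$ on. It is therefore the difference of the two cheapest plans, whence
\[
\ell_t^F-\ell_t^M=-\sum_{i<t}h_{it}w_i,\qquad w_t=(u_t^F-\ell_t^F)-(u_t^M-\ell_t^M).
\]
Let $\tau\le n$ be the first bucket with $q_{\tau+1}^F=0$. It is a stopping time. For $t<\tau$ we have $u_t^F=(\ell_t^F)^+$, so (\ref{onestep}) gives $w_t\ge(\ell_t^F)^--(\ell_t^M)^-$. By induction on $t$,
\begin{equation}\label{wpos}
w_t\ge0\quad\text{for }t<\tau .
\end{equation}
For such $t$, $q_{t+1}^M-q_{t+1}^F=\sum_{i\le t}w_i\sum_{s>t}h_{is}\ge0$. For $t\ge\tau$, $q^F_{t+1}=0$. This completes (ii), and shows that $q_{t+1}^M>0$ for $t<\tau$.

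\emph{Step 4: the multipliers are submartingales.} On $\{t<\tau\}$, apply Lemma \ref{maxp} with $S=\{t+1,\dots,n\}$, $x=x^t$ and $x'=\E_tx^{t+1}$. Its hypotheses follow from (\ref{kkt}) and $q_{t+1}^M>0$. It gives $\nu_s^t\le\E_t\nu_s^{t+1}$ for $s>t$. Set $\bar\nu_s=\nu_s^{s\wedge\tau}$. Then
\begin{equation}\label{subm}
\nu_s^{t\wedge\tau}\le\E_t\bar\nu_s\quad(s\ge t),\qquad\text{with equality if $s=t$ or $t\ge\tau$.}
\end{equation}

\emph{Step 5: part (iii).} Let $y=x^\tau$. This is the strategy that follows MPC up to $\tau$ and then carries out its current plan. By (\ref{kkt}), $\bar\nu_sy_s=0$ for all $s$. Expand $u^F-y=\sum_t\tilde w_te^t$. For $t<\tau$ we have $\tilde w_t=w_t\ge0$ by (\ref{wpos}). Both $u^F$ and $y$ are $\F_\tau$-measurable, so
\[
J(u^F)-J(y)=\E\sum_t\tilde w_t\ip{f^\tau+Ay}{e^t}+\tfrac12\E\ip{u^F-y}{A(u^F-y)} .
\]
The vector $\E_ty-x^{t\wedge\tau}$ has sum zero and is supported after $t$, so it is orthogonal to $Ae^t$. Since $\E_tf^\tau=f^{t\wedge\tau}$, (\ref{kkt}) gives
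\[
\E_t\ip{f^\tau+Ay}{e^t}=\bar\nu_t-\sum_{s>t}h_{ts}\nu_s^{t\wedge\tau}.
\]
By (\ref{subm}), this is at least $\E_t\ip{\bar\nu}{e^t}$ on $\{t<\tau\}$, where $\tilde w_t\ge0$, and equal to it on $\{t\ge\tau\}$. Therefore
\[
\E\sum_t\tilde w_t\ip{f^\tau+Ay}{e^t}\ge\E\ip{\bar\nu}{u^F-y}=\E\ip{\bar\nu}{u^F}\ge0 .
\]
Thus $J(u^F)\ge J(y)$, with equality only if $u^F=y$.

It remains to use the classical fact that re-planning cannot hurt \citep{Ber}. Let $C_t=\ip{f^t}{x^t}+\frac12\ip{x^t}{Ax^t}$. The plan $x^t$ is still feasible at time $t+1$. So $C_{t+1}\le C_t+\ip{f^{t+1}-f^t}{x^t}$, with equality only if $x^{t+1}=x^t$. Summing from $\tau$ gives $J(u^M)=\E C_n\le\E C_\tau=J(y)$, with equality only if $y=u^M$. This proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

We now assume (B). Constants do not depend on $t$ or $n$. For a random variable $X$, the notation $X=O(y)$ means that $\|X\|_j\le C_jy$ for every finite $j\ge1$. Let $\bar A=2\eta+2\mu/(1-a)$, which bounds the row sums of $A$. Every strategy satisfies
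\begin{equation}\label{rdyn}
r_{t+1}-r_t=(r_t-u_t)/m_{t+1}\qquad(t<n).
\end{equation}
The first lemma applies the Poisson equation method of stochastic approximation \citep{BMP}.

\begin{lemma}\label{avg}
Let $I$ be a compact interval and $V$ a Lipschitz function on $\R\times I$ such that each map $p\mapsto ap+\mu V(p,\xi)$ is $a$-Lipschitz. Then $\overline V$ is Lipschitz. Consider a strategy $u$, a stopping time $\tau\le n$ and an adapted process $\xi_t\in I$ such that
\[
p_t\one_{t\le\tau}=O(1),\qquad(\xi_{t+1}-\xi_t)\one_{t<\tau}=O(1/m_t).
\]
There is a martingale $N_t=O(m_t^{-1/2})$ such that, on $\{t\le\tau\}$,
\[
\Big|r_t-r+\sum_{s<t}\frac{\overline V(\xi_s)-r_s}{m_{s+1}}+N_t\Big|\le O(m_t^{-3/4})+C\sum_{s<t}\frac{|u_s-V(p_s,\xi_s)|}{m_s}.
\]
\end{lemma}

\begin{proof}
Let $X_i^{p,\xi}$ be the solution of (\ref{dyn}) under the feedback $V(\cdot,\xi)$, started from $p$ at $i=0$. With common noise, $|X_i^{p,\xi}-X_i^{p',\xi'}|\le a^i|p-p'|+C|\xi-\xi'|$. Hence $\overline V$ is Lipschitz. Define
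\[
\chi(p,\xi)=\sum_{i\ge0}\big(\E V(X_i^{p,\xi},\xi)-\overline V(\xi)\big).
\]
The $i$-th term is bounded by $Ca^i(1+|p|)$. It is $Ca^i$-Lipschitz in $p$ and $C$-Lipschitz in $\xi$. So $\chi$ is Lipschitz in $p$ and $|\chi|\le C(1+|p|)$. Using $\min(x,y)\le x^{1/4}y^{3/4}$ in each term, we also get
\[
|\chi(p,\xi)-\chi(p,\xi')|\le C(1+|p|)|\xi-\xi'|^{3/4}.
\]
Moreover $V(p,\xi)-\overline V(\xi)=\chi(p,\xi)-\E\chi(X_1^{p,\xi},\xi)$. Up to an error of at most $C|u_s-V(p_s,\xi_s)|$, the difference $u_s-\overline V(\xi_s)$ therefore equals
\[
\big[\chi(p_s,\xi_s)-\chi(p_{s+1},\xi_{s+1})\big]+\big[\chi(p_{s+1},\xi_{s+1})-\chi(p_{s+1},\xi_s)\big]+D_{s+1},
\]
where $D_{s+1}=\chi(p_{s+1},\xi_s)-\E_s\chi(p_{s+1},\xi_s)$. Divide by $m_{s+1}$ and sum over $s<t\le\tau$. The first bracket contributes $O(1/m_t)$, by summation by parts. The second contributes $O(\sum_{s<t}m_s^{-7/4})=O(m_t^{-3/4})$. The last term gives $N_t=\sum_{s<t}\one_{s<\tau}D_{s+1}/m_{s+1}$, which is $O(m_t^{-1/2})$ by Burkholder's inequality. We conclude with (\ref{rdyn}).
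\end{proof}

\begin{lemma}\label{limit}
Let $F_m(p,\rho)$ be the trade of MPC, or of the floor, when $m$ buckets and $m\rho$ shares remain and the slippage is $p$. Then $F_m(p,\rho)\le C(\rho+p^-)$, and $F_m\to W$ uniformly on compact subsets of $\R\times(0,\infty)$.
\end{lemma}

\begin{proof}
Number the remaining buckets $1,\dots,m$. The forecast, including past impact, is $f_s=a^{s-1}p$. We have $F_1=\rho$. For $m\ge2$, (\ref{lqr}) with $x=\rho\one$ gives
\[
\ell_1=\rho-\frac1{g_1}\Big[p\Big(1-\sum_{s>1}h_{1s}a^{s-1}\Big)+\rho\ip{A\one}{e^1}\Big]\le\rho+\frac{p^-+\bar A\rho}d .
\]
With (\ref{onestep}), this proves the bound.

Let $(p^m,\rho^m)\to(p,\rho)$ with $\rho>0$. Write the MPC plan as $\rho^m\one+y^m$, and set
\[
b_s^m=f_s+\rho^m\big((A\one)_s-\bar A\big)=a^{s-1}p^m-\frac{\mu\rho^m}{1-a}\big(a^{s-1}+a^{m-s}\big).
\]
Extend these vectors by zero. The sequence $b^m$ is bounded in $\ell^2$. It converges pointwise to $b_s=a^{s-1}\tilde p$, where $\tilde p=p-\mu\rho/(1-a)$. Comparison with the flat plan gives $|y^m|\le2|b^m|/d$. By (\ref{kkt}), $b^m+Ay^m=c_m\one+\nu^m$ on $\{1,\dots,m\}$ for a scalar $c_m$. The vector $\nu^m$ is supported where $y_s^m=-\rho^m$, which happens at a bounded number of indices. The left side is bounded in $\ell^2$, so $c_m\to0$.

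Every pointwise limit point $y\in\ell^2$ of $y^m$ thus satisfies, with $A$ now an infinite matrix,
\begin{equation}\label{lcp}
b+Ay\ge0,\qquad\rho+y_s\ge0,\qquad(\rho+y_s)(b+Ay)_s=0 .
\end{equation}
Two solutions satisfy $d|y-y'|^2\le\ip{y-y'}{A(y-y')}\le0$, so the solution is unique. The same argument without multipliers shows that the LQR plan converges pointwise to $\rho\one+y^0$, where $b+Ay^0=0$.

Put $c=a-\mu k\in(0,a]$. We claim that $y_s^0=-k\tilde pc^{s-1}$. For this sequence, induction gives $b_s+\mu\sum_{i<s}a^{s-i-1}y_i^0=\tilde pc^{s-1}$. Hence
\[
(b+Ay^0)_s=\tilde pc^{s-1}\Big(1-2\eta k-\frac{\mu kc}{1-ac}\Big).
\]
The equation $B=\psi(B)$ says that $B=k/(1-ac)$, and $k=k(B)$ says that $1-2\eta k-\mu Bc=0$. This proves the claim.

The floor trade therefore tends to $(\rho-k\tilde p)^+=W(p,\rho)$. If $\rho-k\tilde p\ge0$, then $y^0$ solves (\ref{lcp}), and the MPC trade has the same limit. Otherwise the MPC trade tends to $0$ by (\ref{onestep}).
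\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{avg}, $\Phi$ is locally Lipschitz. In the stationary regime of $W(\cdot,\rho)$, let $\ell=\rho-k(p-\mu\rho/(1-a))$. We have $\E p=\mu\overline W/(1-a)$ and $\overline W=\E\ell+\E\ell^-$. Therefore
\[
\Big(1+\frac{k\mu}{1-a}\Big)\Phi(\rho)=\E\ell^- .
\]
This is positive, because the stationary law of $p$ has full support.

Fix $s_0\in(0,\theta)$ and let $I=[\rho(s_0)/2,2r]$. Let $\xi_t$ be the projection of $r_t$ on $I$. Let $\tau$ be the minimum of $\lfloor s_0n\rfloor$ and the first time when $r_t\notin I$. Purchases only raise the price, so $p_t\ge P_t$, where $P$ solves (\ref{dyn}) with $u=0$. Lemma \ref{limit} gives $u_t\le C(1+P_t^-)$ for $t<\tau$. By (\ref{dyn}) and (\ref{rdyn}), the hypotheses of Lemma \ref{avg} hold with $V=W$. These moment bounds and the convergence in Lemma \ref{limit} also give
\[
\max_t\E\big[|u_t-W(p_t,r_t)|\one_{t<\tau}\big]\to0 .
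\]
We have $m_t\ge(1-s_0)n$ up to $\tau$. By fourth moments, the maximum of $n$ variables that are $O(n^{-1/2})$ tends to zero in probability. Lemma \ref{avg} thus yields
\[
\max_{t\le\tau}\Big|r_t-r+\sum_{s<t}\frac{\Phi(r_s)}{n-s}\Big|\to0\quad\text{in probability.}
\]
The function $\rho$ solves $\rho'(s)=-\Phi(\rho(s))/(1-s)$ with $\rho(0)=r$. By Gronwall's lemma, $\max_{t\le\tau}|r_t-\rho(t/n)|\to0$ in probability. In particular $\tau=\lfloor s_0n\rfloor$ with probability tending to one. This proves the convergence on $[0,s_0]$. Since $q_t$ is nonnegative and nonincreasing and $\rho(\theta)=0$, letting $s_0\uparrow\theta$ completes the proof.
\end{proof}

\subsection{Proofs of Proposition \ref{prop1}, Theorem \ref{thm3} and Corollary \ref{cor1}}

\begin{proof}[Proof of Proposition \ref{prop1}]
(i) The solution of (\ref{foc}) is continuous in $\Pi$ for the uniform distance. By mollification, it is enough to prove the estimates for $C^1$ functions $\Pi$. Then $U$ is the positive part of the $C^1$ root of the equation $\nu=0$. Let $b=-\Pi'(ap+\mu U)\in[0,B]$. Differentiation in $p$ gives
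\[
U'=-k(b),\quad H'=-\psi(b)\quad\text{where }U>0;\qquad\nu'=1-a\mu b,\quad H'=-a^2b\quad\text{where }\nu>0 .
\]
Since $0<\psi(b)\le\psi(B)=B$, both $H$ and $T_\lambda\Pi$ are nonincreasing and $B$-Lipschitz. By (\ref{slopes}), $p\mapsto ap+\mu U(p)$ is $a$-Lipschitz.

Now fix $p$ and move $(\Pi,\lambda)$ along a segment. Almost everywhere on the segment,
\[
\dot U=\frac{\dot\lambda-\mu\dot\Pi}{2\eta-\mu^2b},\qquad\dot H=k(b)\dot\lambda+(a-\mu k(b))\dot\Pi\qquad\text{where }U>0,
\]
while $\dot U=0$ and $\dot H=a\dot\Pi$ elsewhere. Hence
\[
\|T_\lambda\Pi-T_{\tilde\lambda}\tilde\Pi\|_\infty\le a\|\Pi-\tilde\Pi\|_\infty+|\lambda-\tilde\lambda|/d .
\]
For $\Pi(x)=Bx^-$, the function $H$ has slope $-B$ near $-\infty$ and vanishes near $+\infty$. So $T_\lambda\Pi\in\mathcal C$ for this $\Pi$, and then for all $\Pi\in\mathcal C$. It follows that $T_\lambda$ is a contraction and that $\lambda\mapsto\Pi_\lambda$ is Lipschitz. The stated Lipschitz bounds follow.

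We record two consequences. First, the fixed point equation reads
\begin{equation}\label{costate}
\pi(p,\lambda)=\E\big[(U+a\pi)(ap+\mu U(p,\lambda)+\sigma Z,\lambda)\big].
\end{equation}
Second, there is a threshold $p_\lambda$ such that $U>0$ exactly when $p<p_\lambda$. The derivatives above give $U+\nu\ge c_0|p-p_\lambda|$, with $c_0>0$ independent of $\lambda$. The stationary law of $p$ has a positive density bounded by $1/\sigma$. In the stationary regime, therefore,
\begin{equation}\label{margin}
\Prob(U>0)>0,\qquad\Prob(U+\nu\le x)\le Cx\quad(x>0).
\end{equation}

(ii) Extend $z$ to all integer times. Let $\mathcal H^j$ be the space of processes $v_t=\varphi(z_t,z_{t-1},\dots)$, with the norm $\|v_0\|_j$. Define
\[
(\mathcal Av)_t=2\eta v_t+\mu\sum_{i\ge1}a^{i-1}(v_{t-i}+\E_tv_{t+i}).
\]
This operator has norm at most $\bar A$ on every $\mathcal H^j$. On $\mathcal H^2$ it is symmetric, and
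\[
\ip v{\mathcal Av}=d\|v\|_2^2+\frac\mu a\sum_{i\in\mathbb Z}a^{|i|}\E v_0v_i\ge d\|v\|_2^2,
\]
since $(a^{|i|})$ has a nonnegative Fourier transform. Let $u^\lambda,\nu^\lambda$ be the values of $U,\nu$ along the stationary solution, and let $P_t^\circ=\sigma\sum_{i\ge0}a^iz_{t-i}$. Iterating (\ref{dyn}) and (\ref{costate}) turns (\ref{foc}) into
\begin{equation}\label{stat}
\nu^\lambda=P^\circ+\mathcal Au^\lambda-\lambda,\qquad u^\lambda\ge0,\quad\nu^\lambda\ge0,\quad u^\lambda\nu^\lambda=0 .
\end{equation}
Taking expectations gives $R(\lambda)\ge\lambda/\bar A$. Pairing with $u^\lambda$ gives $d\|u^\lambda\|_2\le\|(\lambda-P^\circ)^+\|_2$. So $R$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$.

System (\ref{stat}) is stable in the following sense. Let $\tilde u,\tilde\nu\ge0$ satisfy $\tilde u\tilde\nu=0$, and let $\varepsilon=P^\circ+\mathcal A\tilde u-\lambda-\tilde\nu$. Since $\ip{\tilde u-u^\lambda}{\tilde\nu-\nu^\lambda}\le0$, we have
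\begin{equation}\label{stab}
d\|\tilde u-u^\lambda\|_2\le\|\varepsilon\|_2 .
\end{equation}

Let $\Gamma_t=\one_{u_t^\lambda>0}$, viewed also as a multiplication operator. The operator $\mathcal S=\Gamma(1-\mathcal A/\bar A)\Gamma$ has norm at most $1-d/\bar A$ on $\mathcal H^2$ and at most $2$ on $\mathcal H^\infty$. We interpolate as in \citet{Mey}. By the Riesz--Thorin theorem, there is a $j>2$ such that the norm of $\mathcal S$ on $\mathcal H^j$ is less than $1$, uniformly in $\lambda$. Set $v=\bar A^{-1}\sum_{i\ge0}\mathcal S^i\Gamma$ and $w=\mathcal Av-1$. Then $v$ vanishes where $\Gamma=0$ and $w$ vanishes where $\Gamma=1$. The process $Y=|v|+|w|$ is bounded in $\mathcal H^j$, uniformly in $\lambda$.

For $0<|c|\le1$, we have $P^\circ+\mathcal A(u^\lambda+cv)-(\lambda+c)=\nu^\lambda+cw$. The processes $u^\lambda+cv$ and $\nu^\lambda+cw$ have disjoint supports. Their negative parts are at most $|c|Y\one_{u^\lambda+\nu^\lambda\le|c|Y}$. By (\ref{margin}),
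\[
\Prob(u^\lambda+\nu^\lambda\le|c|Y)\le\Prob(u^\lambda+\nu^\lambda\le|c|^{1/2})+\Prob(Y>|c|^{-1/2})\le C|c|^{1/2}.
\]
By H\"older's inequality, the negative parts have $\mathcal H^2$ norm at most $C|c|^{1+\alpha}$, where $\alpha=\frac14-\frac1{2j}$. Apply (\ref{stab}) at $\lambda+c$ to the two positive parts. We obtain $\|u^{\lambda+c}-u^\lambda-cv\|_2\le C|c|^{1+\alpha}$, and so
\[
|R(\lambda+c)-R(\lambda)-c\,\E v_0|\le C|c|^{1+\alpha}
\]
uniformly in $\lambda$. Thus $R'(\lambda)=\E v_0=\ip v{\mathcal Av}$. This is positive, because $\Gamma\mathcal Av=\Gamma\ne0$. The same estimate at $\lambda+c$ with increment $-c$ gives $|R'(\lambda+c)-R'(\lambda)|\le2C|c|^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We show that $\hat u$ satisfies the optimality conditions up to a square summable error. All processes below refer to $\hat u$.

\emph{Step 1: the required rate stays near $r$.} Let $\tau\le n$ be the first $t$ such that $r_t\notin[r/2,2r]$ or $\hat u_t=q_t$. Let $\lambda_t$ be the value of $\Lambda$ at the projection of $r_t$ on $[r/2,2r]$. On this interval $\Lambda'$ is bounded and $\alpha$-H\"older. For $t<\tau$,
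\[
\hat u_t=U(p_t,\lambda_t),\qquad R(\lambda_t)=r_t,\qquad|p_{t+1}|\le a|p_t|+C+\sigma|z_{t+1}| .
\]
Hence $p_t\one_{t\le\tau}$ and $\hat u_t\one_{t<\tau}$ are $O(1)$. By (\ref{rdyn}), $(\lambda_{t+1}-\lambda_t)\one_{t<\tau}=O(1/m_t)$. Lemma \ref{avg} with $V=U$ gives
\begin{equation}\label{mart}
(r_t-r+N_t)\one_{t\le\tau}=O(m_t^{-3/4}),\qquad N_t=O(m_t^{-1/2}).
\end{equation}
If $\tau=t<n$, then either $|r_t-r|>r/2$ or $U(p_t,\lambda_t)\ge rm_t/2$. Markov's inequality and summation give
\begin{equation}\label{tail}
\Prob(\tau\le t)\le C_jm_t^{-j}\quad\text{for every }j .
\end{equation}
Since $q_\tau\le2r(m_\tau+1)$, it follows that $q_\tau=O(1)$. All trades from $\tau$ on are at most $q_\tau$. So $\hat u_t$ and $p_t$ are $O(1)$ for all $t$.

\emph{Step 2: the marginal cost.} Set $\hat\pi_t=\sum_{i=1}^{n-t}a^{i-1}\E_t\hat u_{t+i}$. Then
\[
c_t:=\E_t(P+A\hat u)_t=p_t+2\eta\hat u_t+\mu\hat\pi_t=O(1).
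\]
Let $\Delta_t=(\hat\pi_t-\pi(p_t,\lambda_t))\one_{t<\tau}$. By (\ref{costate}), for $t<n$,
\[
\Delta_t=\one_{t<\tau}\,\E_t\big[\hat u_{t+1}+a\hat\pi_{t+1}-(U+a\pi)(p_{t+1},\lambda_t)\big].
\]
On $\{t+1<\tau\}$, the bracket is at most $a|\Delta_{t+1}|+C|\lambda_{t+1}-\lambda_t|$ in absolute value. On $\{\tau=t+1\}$ it is $O(1)$. With (\ref{tail}), we get $\|\Delta_t\|_2\le a\|\Delta_{t+1}\|_2+C/m_t$. As $\Delta_n=0$ and $m_t/m_{t+i}\le1+i$, this yields $\|\Delta_t\|_2\le C/m_t$.

\emph{Step 3: the dual certificate.} Define
\[
M_t=\Lambda(r)-\Lambda'(r)N_t,\qquad\hat\nu_t=\nu(p_t,\lambda_t)\one_{t<\tau},\qquad\varepsilon_t=c_t-M_t-\hat\nu_t .
\]
Then $M$ is a martingale, $\hat\nu_t\ge0$ and $\hat\nu_t\hat u_t=0$. On $\{t<\tau\}$, (\ref{foc}) gives $\varepsilon_t=\lambda_t-M_t+\mu\Delta_t$, and
\[
|\lambda_t-M_t|\le C|r_t-r+N_t|+C|r_t-r|^{1+\alpha}.
\]
On $\{t\ge\tau\}$ we use $\varepsilon_t=O(1)$ and (\ref{tail}). Together with (\ref{mart}), these bounds give $\E\varepsilon_t^2\le Cm_t^{-1-\alpha}$. Hence $\E|\varepsilon|^2\le C$.

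Every strategy $u$ satisfies $\E\ip Mu=Q\,\E M_n$. Therefore
\begin{align*}
J(u^*)-J(\hat u)&\ge\E\ip c{u^*-\hat u}+\tfrac d2\E|u^*-\hat u|^2\\
&\ge\E\ip\varepsilon{u^*-\hat u}+\tfrac d2\E|u^*-\hat u|^2\ \ge\ -\frac{\E|\varepsilon|^2}{2d}.
\end{align*}
This is the regret bound. First order optimality of $u^*$ gives, for every strategy $u$,
\begin{equation}\label{strong}
J(u)-J(u^*)\ge\tfrac d2\,\E|u-u^*|^2,
\end{equation}
and the second bound follows.

Finally, fix $s\in(0,1)$ and let $t=\lceil sn\rceil$. By (\ref{mart}) and (\ref{tail}), $r_t\to r$ in probability. Also $|q_t^*-q_t|\le\sqrt n\,|u^*-\hat u|$. So $q_t^*/n\to r(1-s)$ in probability. Monotonicity in $t$ makes the convergence uniform.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Let $t=\lceil\theta n\rceil$ and $D=q_t^*-q_t$, where $q_t$ is the outstanding quantity of $u$. By Theorems \ref{thm2} and \ref{thm3}, $D/n\to r(1-\theta)$ in probability. The coordinates of $u-u^*$ sum to $D$ before $t$ and to $-D$ from $t$ on. By the Cauchy--Schwarz inequality,
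\[
\frac{|u-u^*|^2}n\ge\frac{D^2}n\Big(\frac1{t-1}+\frac1{m_t}\Big)\longrightarrow\frac{r^2(1-\theta)}\theta
\]
in probability. The claim follows from (\ref{strong}) and Fatou's lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abi Jaber et al.(2024)]{ADP} E. Abi Jaber, N. De Carvalho and H. Pham. Trading with propagators and constraints: applications to optimal execution and battery storage. arXiv:2409.12098, 2024.

\bibitem[Abi Jaber and Neuman(2025)]{AN} E. Abi Jaber and E. Neuman. Optimal liquidation with signals: the general propagator case. \emph{Mathematical Finance}, 35, 2025.

\bibitem[Alfonsi et al.(2012)]{ASS} A. Alfonsi, A. Schied and A. Slynko. Order book resilience, price manipulation, and the positive portfolio problem. \emph{SIAM Journal on Financial Mathematics}, 3:511--533, 2012.

\bibitem[Almgren and Chriss(2001)]{AC} R. Almgren and N. Chriss. Optimal execution of portfolio transactions. \emph{Journal of Risk}, 3:5--40, 2001.

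\bibitem[Benveniste et al.(1990)]{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Bertsekas(1995)]{Ber} D. P. Bertsekas. \emph{Dynamic Programming and Optimal Control}, volume 1. Athena Scientific, 1995.

\bibitem[Bertsimas and Lo(1998)]{BL} D. Bertsimas and A. W. Lo. Optimal control of execution costs. \emph{Journal of Financial Markets}, 1:1--50, 1998.

\bibitem[Busseti and Boyd(2015)]{BB} E. Busseti and S. Boyd. Volume weighted average price optimal execution. arXiv:1509.08503, 2015.

\bibitem[Carroll et al.(2021)]{CHK} C. D. Carroll, M. B. Holm and M. S. Kimball. Liquidity constraints and precautionary saving. \emph{Journal of Economic Theory}, 195, 2021.

\bibitem[Clinet et al.(2021)]{CPR} S. Clinet, J.-F. Perreton and S. Reydellet. Optimal trading: a model predictive control approach. arXiv:2110.11008, 2021.

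\bibitem[Cottle and Veinott(1972)]{CV} R. W. Cottle and A. F. Veinott. Polyhedral sets having a least element. \emph{Mathematical Programming}, 3:238--249, 1972.

\bibitem[Davis and Karatzas(1994)]{DK} M. H. A. Davis and I. Karatzas. A deterministic approach to optimal stopping. In \emph{Probability, Statistics and Optimisation}. Wiley, 1994.

\bibitem[De Don\'a and Goodwin(2000)]{DG} J. A. De Don\'a and G. C. Goodwin. Elucidation of the state-space regions wherein model predictive control and anti-windup strategies achieve identical control policies. In \emph{Proceedings of the American Control Conference}, 2000.

\bibitem[Dolinsky(2024)]{Dol} Y. Dolinsky. Some computations for optimal execution with monotone strategies. arXiv:2411.10726, 2024.

\bibitem[Jasin(2014)]{Jas} S. Jasin. Reoptimization and self-adjusting price control for network revenue management. \emph{Operations Research}, 62:1168--1178, 2014.

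\bibitem[Keehan et al.(2025)]{KPA} D. S. T. Keehan, A. B. Philpott and E. J. Anderson. On the out-of-sample performance of stochastic dynamic programming and model predictive control. arXiv:2506.23097, 2025.

\bibitem[Lehalle and Neuman(2019)]{LN} C.-A. Lehalle and E. Neuman. Incorporating signals into optimal trading. \emph{Finance and Stochastics}, 23:275--311, 2019.

\bibitem[Meyers(1963)]{Mey} N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Annali della Scuola Normale Superiore di Pisa}, 17:189--206, 1963.

\bibitem[Murota and Shioura(2004)]{MS} K. Murota and A. Shioura. Quadratic M-convex and L-convex functions. \emph{Advances in Applied Mathematics}, 33:318--341, 2004.

\bibitem[Schied and Strehle(2017)]{SS} A. Schied and E. Strehle. On the minimizers of energy forms with completely monotone kernel. arXiv:1706.04844, 2017.

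\bibitem[Schilling et al.(2012)]{SSV} R. L. Schilling, R. Song and Z. Vondra\v{c}ek. \emph{Bernstein Functions}, second edition. De Gruyter, 2012.

\bibitem[Topkis(1978)]{Top} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

\bibitem[Wang and Wang(2020)]{WW} Y. Wang and H. Wang. Constant regret re-solving heuristics for price-based revenue management. arXiv:2009.02861, 2020.

\bibitem[Yan and Reiffers-Masson(2023)]{YR} C. Yan and A. Reiffers-Masson. Certainty equivalence control-based heuristics in multi-stage convex stochastic optimization problems. arXiv:2308.13166, 2023.

\end{thebibliography}

\end{document}
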